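\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\qdisc}{\mathrm{QDisc}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}

\title{Quantum Discrepancy: A Proof of the Upper Bound\\ by the Second Derivative Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alishahi, Rajaee and Rajaei proved that any $M$ orthogonal projections of $\bb C^N$ have quantum discrepancy $O(\sqrt{N+\log M})$, and that this order is attained when $M$ is between linear and exponential in $N$. Both of their proofs rest on concentration of measure on the unitary group. We give short, self-contained proofs with explicit constants.

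For the upper bound, we minimize a potential over the balanced quantum colorings and apply the second derivative test along plane rotations. This gives $\sqrt{N/2}+2\sqrt{\log(2M)}+1$ without any probability. Averaging the same inequality recovers the bound for a random coloring. For tightness, we show that when $N\geq2$, at most $32\log N+3$ projections suffice to force quantum discrepancy at least $\sqrt{N/17}$.
\end{abstract}

\section{Introduction}
\subsection{Definition of Quantum Discrepancy}

In 1985, Spencer~\cite{Spencer} showed that, given $N$ subsets of $[N]\coloneqq\{1,\ldots,N\}$, one can color the points red and blue so that the two colors are balanced up to $O(\sqrt N)$ in every subset. The least achievable imbalance is called the discrepancy of the set system. A subset $S$ may be identified with the diagonal projection $P_S$ onto the coordinates in $S$, and a coloring with a diagonal matrix $\chi$ of signs. The imbalance of $S$ is then $|\tr(\chi P_S)|$. Alishahi, Rajaee and Rajaei~\cite{ARR} extended the problem to matrices that need not be diagonal.

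\begin{definition}[\cite{ARR}]
A \emph{projection system} in $\bb C^N$ is a finite set $\cl P$ of $N\times N$ matrices satisfying $P=P^*=P^2$. A \emph{quantum coloring} is an $N\times N$ matrix with $\chi=\chi^*$ and $\chi^2=I$. Writing $[\chi,P]=\chi P-P\chi$, put
\begin{align*}
\chi(P)\coloneqq\left[\tr^2(\chi P)+\tr\left(\chi[\chi,P]P\right)\right]^{1/2},\qquad
\qdisc(\cl P)\coloneqq\min_{\chi}\max_{P\in\cl P}\chi(P).
\end{align*}
The minimum runs over all quantum colorings, and $\qdisc(\cl P)$ is the \emph{quantum discrepancy} of $\cl P$.
\end{definition}

We call $\tr(\chi[\chi,P]P)$ the \emph{commutator term}. It is non-negative by Lemma~\ref{lem:comm} below. Throughout, projection systems are non-empty, $r_P$ is the rank of $P$, $\|A\|_2^2=\sum_{i,j}|A_{ij}|^2$, $\bb U(N)$ is the unitary group, and logarithms are natural.

The results are stated in the next subsection, along with the earlier work they draw on. Section~\ref{sec:comm} deals with the commutator term, Section~\ref{sec:bounds} contains the proofs of the theorems, and Section~\ref{sec:remarks} closes with some remarks.

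\subsection{Main Results}

The main theorem of~\cite{ARR} is the bound $\qdisc(\cl P)=O(\sqrt{N+\log M})$ for systems of size $M$. We prove it in the following explicit form.

\begin{theorem}[Upper Bound]
\label{thm:upper}
Every $M$-element projection system $\cl P$ in $\bb C^N$ satisfies
\begin{align*}
\qdisc(\cl P)\leq\sqrt{N/2}+2\sqrt{\log(2M)}+1.
\end{align*}
\end{theorem}

The proof in~\cite{ARR}, which is the only published one we know of, takes a random coloring. It computes the means of $\tr(\chi P)$ and of the commutator term from the second and fourth moments of a Haar unitary matrix, and then applies a concentration theorem~\cite[Corollary 4.4.31]{AGZ} to each. Our proof needs none of these tools. The commutator term is at most $N/2$ for \emph{every} coloring, and the traces are controlled by the fact that a function of one variable has non-negative second derivative at a minimum.

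The argument combines two known ideas. The first is the second-order analysis of a potential, which is familiar in combinatorial discrepancy~\cite{LRR,PV}. In particular, Reis and Song~\cite{RS} apply the second derivative test at a minimizer in their work on the constant in Spencer's theorem. The second is to study a linear function of a matrix through small plane rotations. This goes back to Stein~\cite{Stein} and E.~Meckes~\cite{Meckes}, who used it for normal approximation. See also~\cite{MM} for matrices with prescribed eigenvalues, and Chatterjee~\cite{Chatterjee} for tail bounds from small steps on a compact group.

It is also shown in~\cite{ARR} that a random coloring succeeds with probability at least $1/2$. Our computation gives this as well. Put
\begin{align*}
R\coloneqq\{1,\ldots,\lfloor N/2\rfloor\},\qquad B\coloneqq[N]\setminus R,\qquad D\coloneqq P_R-P_B.
\end{align*}
As in~\cite{ARR}, the colorings $UDU^*$ with $U\in\bb U(N)$ are called \emph{balanced}.

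\begin{theorem}[Random Coloring]
\label{thm:random}
Let $\cl P$ be an $M$-element projection system in $\bb C^N$, where $N\geq2$, and let $0<\delta<1$. If $U$ is Haar distributed on $\bb U(N)$, then with probability at least $1-\delta$ the coloring $\chi=UDU^*$ satisfies
\begin{align*}
\chi(P)^2\leq\left(2\sqrt{\log(2M/\delta)}+\frac{r_P}{N}\right)^2+\frac{2r_P(N-r_P)}{N}\qquad\text{for all }P\in\cl P.
\end{align*}
\end{theorem}

Finally, \cite{ARR} shows that the upper bound is tight when $aN\leq M\leq e^{bN}$, for fixed $a,b>0$ and large $N$. That proof uses random projections, two epsilon-nets and concentration. We obtain a larger range by a direct estimate.

\begin{theorem}[Tightness]
\label{thm:lower}
Let $N\geq2$ and $M\geq32\log N+3$. Some $M$-element projection system $\cl P$ in $\bb C^N$ has $\qdisc(\cl P)\geq\sqrt{N/17}$. If moreover $\log M\leq bN$, then this system satisfies
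\begin{align*}
\qdisc(\cl P)\geq\sqrt{\frac{N+\log M}{17(1+b)}}.
\end{align*}
\end{theorem}

The system consists of the identity and two copies of one set system, placed in the standard basis and in the Fourier basis. This adapts an idea from quantum encryption, where Ambainis and Smith~\cite{AS} apply a small family of sign patterns in two complementary bases. We prove everything we need about it.

\section{The Commutator Term}
\label{sec:comm}

The first equality in the following lemma appears in~\cite{ARR}. We will use the inequality twice: to bound the commutator term itself, and to bound the first derivatives of $\tr(\chi P)$.

\begin{lemma}
\label{lem:comm}
Let $\chi$ be a quantum coloring and $P$ an orthogonal projection of $\bb C^N$. In any orthonormal basis that diagonalizes $\chi$,
\begin{align*}
\tr\left(\chi[\chi,P]P\right)=\frac12\|[\chi,P]\|_2^2
=4\sum_{\substack{i:\,\chi_{ii}=1\\ j:\,\chi_{jj}=-1}}|P_{ij}|^2
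\leq\frac{2r_P(N-r_P)}{N}\leq\frac N2.
\end{align*}
\end{lemma}

\begin{proof}
We have $[\chi,P]_{ij}=(\chi_{ii}-\chi_{jj})P_{ij}$, so the trace equals $\sum_{i,j}\chi_{ii}(\chi_{ii}-\chi_{jj})|P_{ij}|^2$. The coefficient $\chi_{ii}(\chi_{ii}-\chi_{jj})=\frac12(\chi_{ii}-\chi_{jj})^2$ is $2$ if the two signs differ and $0$ otherwise. This gives both equalities. Subtracting a multiple of $I$ does not change off-diagonal entries, so the common value is at most
\begin{align*}
2\sum_{i\neq j}|P_{ij}|^2\leq2\left\|P-\frac{r_P}{N}I\right\|_2^2=\frac{2r_P(N-r_P)}{N}\leq\frac N2.&\qedhere
\end{align*}
\end{proof}

\section{General Bounds}
\label{sec:bounds}

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:random}}

For $N=1$ we always have $\chi(P)\leq1$, so assume $N\geq2$. For an orthogonal projection $P$ and $U\in\bb U(N)$, define
\begin{align*}
x_P(U)\coloneqq\tr\left(UDU^*\left(P-\frac{r_P}{N}I\right)\right),\qquad F_P(U)\coloneqq e^{x_P(U)^2/4}.
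\end{align*}
Since $|\tr(D)|\leq1$, the coloring $\chi=UDU^*$ satisfies
\begin{align}
\label{eq:trace}
|\tr(\chi P)|\leq|x_P(U)|+\frac{r_P}{N}=2\sqrt{\log F_P(U)}+\frac{r_P}{N}.
\end{align}

We perturb a coloring by turning a red direction towards a blue one. For $(i,j)\in R\times B$, let $G_{ij}(\theta)\in\bb U(N)$ rotate the basis vectors $e_i,e_j$ through the angle $\theta/2$ and fix the other basis vectors. Then $G_{ij}(\theta)DG_{ij}(\theta)^*$ differs from $D$ only in the $2\times2$ block indexed by $i,j$, where
\begin{align}
\label{eq:block}
\begin{pmatrix}1&0\\0&-1\end{pmatrix}\quad\text{becomes}\quad
\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.
\end{align}
For a smooth real function $f$ on $\bb U(N)$, we add up the second derivatives along these rotations:
\begin{align*}
Lf(U)\coloneqq\sum_{(i,j)\in R\times B}\frac{d^2}{d\theta^2}f\big(UG_{ij}(\theta)\big)\Big|_{\theta=0}.
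\end{align*}

\begin{lemma}
\label{lem:key}
For every orthogonal projection $P$, we have $LF_P\leq\frac N4(2-F_P)$ on $\bb U(N)$.
\end{lemma}

\begin{proof}
Fix $U$, and put $A=U^*(P-\frac{r_P}{N}I)U$ and $x=x_P(U)$. Since $\tr(A)=0$ and $\tr(DA)=x$,
\begin{align*}
\sum_{i\in R}A_{ii}=\frac x2,\qquad\sum_{j\in B}A_{jj}=-\frac x2.
\end{align*}
By~\eqref{eq:block},
\begin{align*}
x_{ij}(\theta)\coloneqq x_P\big(UG_{ij}(\theta)\big)=x+(\cos\theta-1)(A_{ii}-A_{jj})+2\sin\theta\,\operatorname{Re}A_{ij}.
\end{align*}
Therefore
\begin{align*}
\sum_{R\times B}x_{ij}''(0)&=-\sum_{R\times B}(A_{ii}-A_{jj})=-|B|\frac x2-|R|\frac x2=-\frac N2x,\\
\sum_{R\times B}x_{ij}'(0)^2&\leq4\sum_{R\times B}|A_{ij}|^2\leq\frac N2,
\end{align*}
where the last step is Lemma~\ref{lem:comm} for $D$ and $U^*PU$. With $F=e^{x^2/4}$, the chain rule gives
\begin{align*}
LF_P(U)=F\sum_{R\times B}\left[\left(\frac12+\frac{x^2}{4}\right)x_{ij}'(0)^2+\frac x2\,x_{ij}''(0)\right]\leq\frac N8\left(2F-x^2F\right).
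\end{align*}
The lemma follows because $x^2F=4F\log F\geq4(F-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $U$ minimize $\Phi\coloneqq\sum_{P\in\cl P}F_P$ on the compact set $\bb U(N)$. Each function $\theta\mapsto\Phi(UG_{ij}(\theta))$ has a minimum at $0$. By the second derivative test and Lemma~\ref{lem:key},
\begin{align*}
0\leq L\Phi(U)\leq\frac N4\big(2M-\Phi(U)\big).
\end{align*}
Thus $F_P(U)\leq\Phi(U)\leq2M$ for every $P\in\cl P$. By~\eqref{eq:trace}, the coloring $\chi=UDU^*$ has $|\tr(\chi P)|\leq2\sqrt{\log(2M)}+1$. By Lemma~\ref{lem:comm}, $\chi(P)\leq|\tr(\chi P)|+\sqrt{N/2}$.
\end{proof}

For a random coloring, we average instead of minimizing.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
By invariance of Haar measure, $\bb E[\Phi(UG_{ij}(\theta))]$ does not depend on $\theta$. Since $\Phi$ is smooth and $\bb U(N)$ is compact, we may differentiate twice under the expectation. Hence
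\begin{align*}
0=\bb E[L\Phi(U)]\leq\frac N4\big(2M-\bb E[\Phi(U)]\big).
\end{align*}
By Markov's inequality, $\Phi(U)\leq2M/\delta$ with probability at least $1-\delta$. On this event $F_P(U)\leq2M/\delta$ for all $P\in\cl P$, and the claim follows from~\eqref{eq:trace} and Lemma~\ref{lem:comm}.
\end{proof}

\begin{remark}
The Quantum Random Coloring theorem of~\cite{ARR} says that, for some absolute $c>0$ and large $N$, with probability at least $1/2$ every $P\in\cl P$ has $\chi(P)\leq\Delta_P$, where
\begin{align*}
\Delta_P=\sqrt2\left[\sqrt{\frac1c\log(8M)+\frac{Nr_P(N-r_P)}{N^2-1}}+\frac{r_P}{N}\right].
\end{align*}
Theorem~\ref{thm:random} with $\delta=1/2$ gives this for $c=1/4$ and every $N\geq2$. Indeed, its bound on $\chi(P)^2$ is at most $8\log(4M)+2r_P^2/N^2+2r_P(N-r_P)/N\leq\Delta_P^2$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}

We force a coloring of small discrepancy to have small trace and to be nearly diagonal in two bases, and we show that these requirements are incompatible. Say that a set \emph{separates} two points if it contains exactly one of them. The first lemma is the standard existence of good binary codes~\cite{Gilbert}.

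\begin{lemma}
\label{lem:code}
Let $N\geq2$ and $m=\lceil16\log N\rceil$. There is a sequence $S_1,\ldots,S_m$ of subsets of $[N]$ such that any two distinct points are separated by $S_k$ for at least $m/4$ values of $k$.
\end{lemma}

\begin{proof}
Choose the sets independently and uniformly. The number $X$ of sets separating a given pair is binomial with parameters $m$ and $1/2$, so
\begin{align*}
\bb P[X<m/4]\leq3^{m/4}\,\bb E\left[3^{-X}\right]=(16/27)^{m/4}\leq e^{-m/8}\leq N^{-2}.
\end{align*}
There are fewer than $N^2$ pairs, so some choice works for all of them.
\end{proof}

Put $\off(A)\coloneqq\sum_{i\neq j}|A_{ij}|^2$, and let $W$ be the unitary Fourier matrix of order $N$. We use only that all its entries have modulus $N^{-1/2}$. The second lemma is a standard uncertainty principle for such a pair of bases.

\begin{lemma}
\label{lem:bases}
Every Hermitian $N\times N$ matrix $A$ satisfies
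\begin{align*}
\|A\|_2^2\leq\off(A)+\off(W^*AW)+\frac2N\tr^2(A).
\end{align*}
\end{lemma}

\begin{proof}
Let $w_j=We_j$. The diagonal parts of $A$ in the two bases are
\begin{align*}
A_1=\sum_i(e_i^*Ae_i)\,e_ie_i^*,\qquad A_2=\sum_j(w_j^*Aw_j)\,w_jw_j^*.
\end{align*}
We have $\|A-A_1\|_2^2=\off(A)$ and $\|A-A_2\|_2^2=\off(W^*AW)$. Also $\tr(A_1A_2)=\tr^2(A)/N$, because $|e_i^*w_j|^2=1/N$. Now expand:
\begin{align*}
0\leq\|A-A_1-A_2\|_2^2=\|A-A_1\|_2^2+\|A-A_2\|_2^2+2\,\tr(A_1A_2)-\|A\|_2^2.&\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $S_1,\ldots,S_m$ from Lemma~\ref{lem:code}, and consider the projections
\begin{align*}
I,\qquad P_{S_k},\qquad WP_{S_k}W^*\qquad(1\leq k\leq m).
\end{align*}
There are at most $2m+1\leq M$ of them. As $N\geq2$, there are infinitely many projections of $\bb C^N$, so we can extend this list to a system $\cl P$ of size exactly $M$.

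Let $\chi$ be any quantum coloring, and put $d=\max_{P\in\cl P}\chi(P)$. Then $|\tr(\chi)|=\chi(I)\leq d$, and Lemma~\ref{lem:comm} gives $\|[\chi,P]\|_2^2\leq2d^2$ for all $P\in\cl P$. The $(i,j)$ entry of $[\chi,P_S]$ is $\pm\chi_{ij}$ if $S$ separates $i$ and $j$, and $0$ otherwise. Hence
\begin{align*}
\frac m4\,\off(\chi)\leq\sum_{k=1}^m\|[\chi,P_{S_k}]\|_2^2\leq2md^2,
\end{align*}
that is, $\off(\chi)\leq8d^2$. Since $\|[W^*\chi W,P_{S_k}]\|_2=\|[\chi,WP_{S_k}W^*]\|_2$, the same argument gives $\off(W^*\chi W)\leq8d^2$. By Lemma~\ref{lem:bases},
\begin{align*}
N=\|\chi\|_2^2\leq8d^2+8d^2+\frac2Nd^2\leq17d^2.
\end{align*}
This proves the first claim. The second follows from $N+\log M\leq(1+b)N$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} contains the tightness theorem of~\cite{ARR}, with a constant that again depends only on $b$. For any fixed $a>0$, the condition $M\geq aN$ implies $M\geq32\log N+3$ once $N$ is large, which is the setting of the proof in~\cite{ARR}. For $a\geq14$ the implication holds for every $N\geq2$. Some lower restriction on $M$ is necessary, since a single projection has quantum discrepancy at most $1$.
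\end{remark}

\section{Concluding Remarks}
\label{sec:remarks}

Given Lemma~\ref{lem:comm}, one could also bound the traces by concentration on $\bb U(N)$, or by comparing a Haar matrix with a Gaussian one, in the spirit of~\cite{Tropp}. Both routes require Haar measure together with further facts about random matrices. The proof of Theorem~\ref{thm:upper} replaces these by the $2\times2$ computation~\eqref{eq:block}. It also shows that every local minimizer of $\Phi$ gives a coloring that meets the bound. Since the rotations are real, minimizing over the orthogonal group works equally well and gives a real symmetric coloring.

We have treated only the bounds for general projection systems. The comparison of quantum and combinatorial discrepancy for set systems in~\cite{ARR} is independent of them. We also make no claim of tightness when $M<32\log N+3$ or when $\log M$ grows faster than $N$.

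\end{document}
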